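# The Sharp Restricted Isometry Threshold for Ternary Generalized Orthogonal Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ternary generalized orthogonal matching pursuit (TGOMP) algorithm of Liu and Li recovers a signal with $s$ nonzero entries $\pm1$ by selecting $M$ indices per iteration. Its known restricted isometry guarantee requires $\delta_{s+1}=O(M^{-1}s^{-1/2})$. We determine the true threshold. Assume that the matrix has unit columns, that $M\ge2$ divides $s$, that at most $2s/M$ iterations are run, and that the noise level $\epsilon<1/\sqrt2$ is fixed. For $M\le\sqrt s$, the largest bound on $\delta_{s+1}$ that guarantees exact recovery is
$$(1+o(1))\sqrt{2\pi(1-\epsilon)}\;s^{-1/4}(\ln s)^{-1/2},\qquad s\to\infty .$$
The same formula holds with the original limit of $s$ iterations when $M\le s^{1/4}$. For every $M$, the threshold with $2s/M$ iterations has order $s^{-1/4}(\ln(2s/M))^{-1/2}$. We also give explicit conditions for finite $s$, based on the mutual coherence and the restricted isometry property. For $\epsilon\le1/2$, they show that $O((s\ln(2s/M))^{4/3}\ln n)$ Bernoulli measurements suffice, with high probability, for all such signals of length $n$. The earlier conditions need order $s^2$ measurements when $n$ is large. Finally, we extend the explicit conditions to the piecewise algorithm when its selection sizes are proportional to the sparsities of the components.

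**AMS subject classifications:** 94A12

**Key words:** Ternary sparse signal, restricted isometry property, mutual coherence, sharp threshold, triangular truncation.

## 1. Introduction

We consider the linear model
$$b=Ax+v,\tag{1.1}$$
where $A\in\mathbb R^{m\times n}$ has unit columns $a_1,\dots,a_n$ and the noise satisfies $\|v\|_2\le\epsilon$. The unknown $x$ is an *$s$-sparse ternary signal*: it has exactly $s$ nonzero entries, each equal to $1$ or $-1$. It is *binary* if all of them equal $1$.

Recovery conditions are usually expressed through the mutual coherence $\mu=\max_{i\ne j}|a_i^{\mathrm T}a_j|$ or the restricted isometry property (RIP) [3]. The restricted isometry constant $\delta_t$ is the least $\delta\ge 0$ such that
$$(1-\delta)\|z\|_2^2\le\|Az\|_2^2\le(1+\delta)\|z\|_2^2$$
for all $z$ with at most $t$ nonzero entries.

Several greedy algorithms exploit the known values of the nonzero entries. For binary signals these include binary matching pursuit [13], binary generalized orthogonal matching pursuit (BGOMP) [8], and binary least squares [12]. For ternary signals, Liu and Li [9] introduced ternary matching pursuit (TMP), the TGOMP algorithm, and its piecewise version PTGOMP. The TGOMP algorithm selects $M$ indices per iteration, gives each of them the value $\pm1$, and solves a single least squares problem at the end. Theorems 3.4 and 3.5 of [9] guarantee support recovery under
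$$(2s-1)\mu+2\epsilon<1\tag{1.2}$$
in $s/M$ iterations, and under
$$\Big(\sqrt{s+1}+\sqrt{2(s-1)}\,(M-1)\Big)\delta_{s+1}+2\epsilon<1\tag{1.3}$$
in at most $s$ iterations. To our knowledge, these are the best conditions available for this algorithm. The bound $\mu<1/(2s-1)$ cannot be relaxed as a condition on $\mu$ alone [9, Theorem 3.2].

For algorithms that refit their coefficients in every iteration, allowing some wrong selections leads to RIP conditions independent of $s$. This was shown by Zhang [15] for orthogonal matching pursuit, and by Xu [14] and Wang et al. [11] for its version with multiple selections. Those results do not cover the TGOMP algorithm, in which a wrong selection remains in the residual with full weight until the loop ends.

This paper determines how large $\delta_{s+1}$ can be in spite of these permanent errors. Let $M\ge2$ divide $s$, fix $\epsilon<1/\sqrt2$, and allow $2s/M$ iterations. For $M\le\sqrt s$ and large $s$, we prove that
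$$\frac{\sqrt s\,\ln s}{2\pi}\,\delta_{s+1}^2+\epsilon<1,\tag{1.4}$$
with any fixed margin, implies exact recovery (Theorem 3.3). The right-hand side cannot be replaced by a larger constant (Theorem 3.4). Compared with (1.3), the exponent of $s$ in the bound on $\delta_{s+1}$ is halved, the factor $M$ disappears, and the range of noise levels becomes optimal. We also find the order of the threshold for every $M$ (Corollary 3.3) and give explicit conditions for finite $s$ (Theorems 3.1 and 3.2). One of these replaces $s$ in (1.2) by a quantity of order $1+\delta_{2s+1}^2\,s\ln^2(2s/M)$.

The exponent $1/4$ has the following origin. With isometry constant $\delta$, the first $s/M$ iterations make $O(1+\delta^2s\ln^2s)$ errors. About $\delta^{-2}$ errors are needed to hide a correct index from the later iterations. The threshold is reached when these two numbers meet.

Section 2 collects the preliminaries. Section 3 contains the results, and Section 4 concludes. The two longer proofs are given in Appendices A and B.

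## 2. Notations and preliminaries

Let $\Omega=\{1,\dots,n\}$ and $S=\operatorname{supp}(x)$. For $\Lambda\subseteq\Omega$, the vector $z_\Lambda$ agrees with $z$ on $\Lambda$ and vanishes elsewhere, and $A_\Lambda$ is the corresponding column sub-matrix. We write $e_i$ for the standard basis vectors and $\|\cdot\|$ for the spectral norm. The matrix
$$E=A^{\mathrm T}A-I$$
has zero diagonal, and its principal sub-matrices of size at most $t$ have norm at most $\delta_t$.

Throughout, $A$, $x$ and $v$ are as in (1.1), and $M\ge2$. As in [9], $L=s/M$ is an integer. We treat the iteration limit $K$ as a parameter and assume $KM\le n$. The choice in [9] is $K=s$, and $2L\le s$.

**Algorithm 2.1** (TGOMP [9]).

*Input:* $b,A,s,M,K,\epsilon$.

*Initialization:* $k=0$, $\Lambda^0=\emptyset$, $\hat x^0=0$, $r^0=b$.

While $k<K$ and $\|r^k\|_2>\epsilon$, increase $k$ by one and perform steps 1–3.

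1. Let $T^k$ consist of $M$ indices $j\notin\Lambda^{k-1}$ with the largest values of $|a_j^{\mathrm T}r^{k-1}|$.
2. Set $\Lambda^k=\Lambda^{k-1}\cup T^k$ and $\hat x^k=\hat x^{k-1}+\sum_{j\in T^k}\operatorname{sign}(a_j^{\mathrm T}r^{k-1})e_j$.
3. Set $r^k=b-A\hat x^k$.

*Final step:* Minimize $\|b-Az\|_2$ over $\operatorname{supp}(z)\subseteq\Lambda^k$. Output the signs of the $s$ entries of largest magnitude, and zero elsewhere.

Ties are broken arbitrarily, and a zero correlation receives either sign.

**Lemma 2.1** ([6, Theorem 1 and Remark 1]). *For a matrix with unit columns, $\delta_2=\mu$, and $\delta_t\le\frac{t-1}{r-1}\delta_r$ whenever $2\le r\le t$. In particular, $\delta_{2s+1}\le2\delta_{s+1}$.*

Let $f_k=4^{-k}\binom{2k}{k}$. Since $f_k^2\le1/(\pi k)$ for $k\ge1$, the Landau constants satisfy
$$\gamma_q:=\sum_{k=0}^{q-1}f_k^2\le1+\frac{1+\ln q}{\pi}.\tag{2.1}$$

The next lemma is a form of the classical bound for triangular truncation [7], whose asymptotic constant is $1/\pi$ [1]. We recall its proof by Bennett's square root factorization [2]; see also [5].

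**Lemma 2.2.** *Let $F$ be a real matrix and $y$ a vector. Let $V_1\subseteq\dots\subseteq V_q$ be sets of column indices, and assign to each row $j$ a number $\kappa(j)\in\{1,\dots,q\}$. Then*
$$\Big(\sum_j\big|(Fy_{V_{\kappa(j)}})_j\big|^2\Big)^{1/2}\le\gamma_q\|F\|\,\|y\|_2 .$$

*Proof.* Discard the columns outside $V_q$, and let $\nu(i)=\min\{d:i\in V_d\}$. Put $f_k=0$ for $k<0$. Squaring the series $\sum_k f_kw^k=(1-w)^{-1/2}$ gives
$$\mathbf 1_{\{\nu(i)\le\kappa(j)\}}=\sum_{d=1}^qf_{\kappa(j)-d}\,f_{d-\nu(i)}.$$
For a unit vector $z$, define $z^{(d)}_j=f_{\kappa(j)-d}z_j$ and $y^{(d)}_i=f_{d-\nu(i)}y_i$. Then
$$\sum_jz_j(Fy_{V_{\kappa(j)}})_j=\sum_d\langle z^{(d)},Fy^{(d)}\rangle\le\|F\|\Big(\sum_d\|z^{(d)}\|_2^2\Big)^{1/2}\Big(\sum_d\|y^{(d)}\|_2^2\Big)^{1/2}.$$
The last two sums are at most $\gamma_q$ and $\gamma_q\|y\|_2^2$, respectively. □

## 3. Theoretical analysis of the TGOMP algorithm

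We study the iterates for $0\le k\le K$ with the test $\|r^k\|_2>\epsilon$ ignored, and check separately that this test does not end the loop too early. Define
$$h^k=x-\hat x^k,\qquad p^k=Eh^k+A^{\mathrm T}v,\qquad c^k=A^{\mathrm T}r^k=h^k+p^k .$$
Thus $c^k_j=x_j+p^k_j$ for $j\notin\Lambda^k$. A selection $j\in T^k$ can be wrong in two ways:
$$\begin{aligned}
&j\notin S: &&|h^k_j|=1,\quad |p_j^{k-1}|=|c_j^{k-1}|;\\
&j\in S,\ \hat x^k_j\ne x_j: &&|h^k_j|=2,\quad |p_j^{k-1}|=1+|c_j^{k-1}|.
\end{aligned}\tag{3.1}$$

### 3.1. Error estimates for the iteration

Different indices are selected in different iterations. We therefore need a bound on the entries of $p^k$ in which $k$ depends on the entry.

**Lemma 3.1.** *Let $0\le k'\le k''$, $U=S\cup\Lambda^{k''}$, $\delta\ge\delta_{|U|}$ and $J\subseteq U$. Suppose that the integers $k_j\in[k',k'']$, $j\in J$, take at most $q$ distinct values. Then*
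$$\Big(\sum_{j\in J}|p_j^{k_j}|^2\Big)^{1/2}\le\delta\|h^{k''}\|_2+\gamma_q\delta\sqrt{(k''-k')M}+\sqrt{1+\delta}\,\epsilon .$$

*Proof.* The vector $y=\hat x^{k''}-\hat x^{k'}$ has squared norm $(k''-k')M$. For $k'\le k\le k''$,
$$p^k=Eh^{k''}+Ey_{\Lambda^{k''}\setminus\Lambda^k}+A^{\mathrm T}v .$$
On $U$, the first and third terms have norms at most $\delta\|h^{k''}\|_2$ and $\sqrt{1+\delta}\,\epsilon$. The sets $\Lambda^{k''}\setminus\Lambda^{k_j}$ are nested. Hence Lemma 2.2, applied to the $J\times U$ sub-matrix of $E$, bounds the contribution of the second term. □

For $0\le\delta<1/2$, put
$$H(\delta)=\frac{2\big(\gamma_L\delta\sqrt s+\sqrt{1+\delta}\,\epsilon\big)}{1-2\delta}.\tag{3.2}$$

**Lemma 3.2.** *If $\delta_{2s}\le\delta<1/2$, then $\|h^L\|_2\le H(\delta)$ and $|S\setminus\Lambda^L|\le H(\delta)^2/2$.*

*Proof.* As in the analysis of hard thresholding [4, 10], we compare wrong indices with missed ones. Since $|\Lambda^L|=s$, the indices $j\in\Lambda^L\setminus S$ can be paired bijectively with the indices $i\in S\setminus\Lambda^L$.

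For a pair with $j\in T^k$, set $k_i=k_j=k-1$. In iteration $k$, the index $i$ was available and was not selected. Hence
$$|p_j^{k-1}|=|c_j^{k-1}|\ge|c_i^{k-1}|\ge1-|p_i^{k-1}|,$$
and so
$$|p_i^{k_i}|^2+|p_j^{k_j}|^2\ge\tfrac12=\tfrac14\big(|h^L_i|^2+|h^L_j|^2\big).$$
If $j\in S\cap T^k$, $k\le L$, received the wrong sign, set $k_j=k-1$. By (3.1), $|p_j^{k_j}|^2\ge1=\frac14|h_j^L|^2$.

These cases cover $J=\operatorname{supp}(h^L)$. Lemma 3.1 with $k'=0$ and $k''=q=L$ gives
$$\tfrac12\|h^L\|_2\le\delta\|h^L\|_2+\gamma_L\delta\sqrt s+\sqrt{1+\delta}\,\epsilon,$$
which is the first claim. Each pair contributes $2$ to $\|h^L\|_2^2$, which gives the second. □

The following lemma is the usual comparison of correct and wrong correlations (cf. [4, Chapter 5] and [9]), applied to the current error.

**Lemma 3.3.** *Suppose that $|\operatorname{supp}(h^k)|\le t$ and*
$$\min\Big\{\sqrt2\,\delta_{t+1}\|h^k\|_2,\ \big(2\|h^k\|_1-1\big)\mu\Big\}+\sqrt{2+2\mu}\,\epsilon<1 .\tag{3.3}$$
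*Then*
$$x_ic^k_i>0\quad\text{and}\quad x_ic^k_i>|c^k_j|\qquad\text{for all } i\in S\setminus\Lambda^k,\ j\notin S\cup\Lambda^k.\tag{3.4}$$
*Moreover, all of $S$ has been selected after $\lceil|S\setminus\Lambda^k|/M\rceil$ further iterations. Before the last of these iterations, the support of the error only decreases.*

*Proof.* Let $z=x_ie_i$ or $z=x_ie_i\pm e_j$. Then
$$z^{\mathrm T}c^k=1+z^{\mathrm T}Eh^k+(Az)^{\mathrm T}v,\qquad\|Az\|_2^2\le2+2\mu .$$
Since $i\in\operatorname{supp}(h^k)$, we have $|z^{\mathrm T}Eh^k|\le\sqrt2\,\delta_{t+1}\|h^k\|_2$. Since $E_{ii}=0$, we also have $|z^{\mathrm T}Eh^k|\le\mu(\|h^k\|_1-1)+\mu\|h^k\|_1$. Thus $z^{\mathrm T}c^k>0$, which proves (3.4).

By (3.4), either $T^{k+1}$ contains $S\setminus\Lambda^k$, or it consists of $M$ indices of $S$ with correct signs. In the second case, $h^{k+1}$ is $h^k$ with $M$ entries set to zero. Then (3.3) persists, and the argument can be repeated. □

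**Lemma 3.4.**

1. *If $S\not\subseteq\Lambda^k$, $|\operatorname{supp}(h^k)|\le t$ and $2\epsilon^2<1-\delta_t$, then $\|r^k\|_2>\epsilon$.*
2. *If $S\subseteq\Lambda^k$ and $2\epsilon^2<1-\delta_{kM}$, then the final step applied to $\Lambda^k$ returns $x$.*

*Proof.* (1) The difference $|S\setminus\Lambda^k|-|\Lambda^k\setminus S|=s-kM$ is a multiple of $M\ge2$, so it is not $1$. As $S\setminus\Lambda^k\neq\emptyset$, it follows that $\|h^k\|_2^2\ge2$. Hence $\|r^k\|_2\ge\sqrt{2(1-\delta_t)}-\epsilon>\epsilon$.

(2) The least squares solution $z$ satisfies $\|z-x\|_2\le\epsilon/\sqrt{1-\delta_{kM}}<1/\sqrt2$. For $i\in S$ and $j\notin S$, this gives $x_iz_i>0$ and $x_iz_i-|z_j|\ge1-\sqrt2\|z-x\|_2>0$. □

### 3.2. Sufficient conditions based on the mutual coherence and RIP

We begin with the case in which no wrong index is selected.

**Theorem 3.1.** *If $K\ge L$ and*
$$\min\Big\{\sqrt{2s}\,\delta_{s+1},\ (2s-1)\mu\Big\}+\sqrt{2+2\mu}\,\epsilon<1,\tag{3.5}$$
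*then the TGOMP algorithm stops after exactly $s/M$ iterations and outputs $x$.*

*Proof.* Lemma 3.3 with $k=0$ and $t=s$ gives $\hat x^L=x$, so $r^L=v$. Since $\delta_s\le\min\{\delta_{s+1},(s-1)\mu\}$, condition (3.5) implies $\sqrt2\,\epsilon<1-\delta_s$, and hence $2\epsilon^2<1-\delta_s$. Now apply Lemma 3.4. □

Each of (1.2) and (1.3) implies (3.5), so Theorem 3.1 already contains both earlier guarantees for $M\ge2$. The gain in the exponent of $s$ comes from allowing wrong selections.

**Theorem 3.2.** *Let $K\ge2L$, $\delta=\delta_{2s+1}<1/2$ and $H=H(\delta)$. Suppose that $2\epsilon^2<1-\delta$ and*
$$\min\Big\{\sqrt2\,\delta H,\ 2\mu H^2\Big\}+\sqrt{2+2\mu}\,\epsilon<1 .\tag{3.6}$$
*Then the TGOMP algorithm selects all of $S$ within*
$$\min\big\{2L,\ L+\lceil H^2/(2M)\rceil\big\}$$
*iterations. It outputs $x$ if $K=2L$, and more generally if $2\epsilon^2<1-\delta_{KM}$.*

*Proof.* The vector $h^L$ has integer entries, at most $2s$ of them nonzero. By Lemma 3.2,
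$$\|h^L\|_1\le\|h^L\|_2^2\le H^2,\qquad |S\setminus\Lambda^L|\le\min\{s,H^2/2\}.$$
Thus Lemma 3.3 applies with $k=L$ and $t=2s$, and gives the iteration count. As long as $S\not\subseteq\Lambda^k$, the support of $h^k$ lies in $S\cup\Lambda^L$. By Lemma 3.4(1), the loop does not stop at such a $k$. Lemma 3.4(2) gives the last assertion. □

**Corollary 3.1.** *With $\delta=\delta_{2s+1}$, the conditions on $A$ and $\epsilon$ in Theorem 3.2 hold if*
$$2\sqrt{2s}\,\gamma_L\delta^2+2\delta+\sqrt{2+2\delta}\,\epsilon<1.\tag{3.7}$$
*In particular, suppose that $\epsilon=0$ and*
$$\delta_{s+1}<\frac1{2+2\sqrt{1+2\sqrt{2s}\,\gamma_L}}.\tag{3.8}$$
*Then the TGOMP algorithm outputs $x$ for $K=2L$. It also does so for $K=s$ if $M\le3s^{1/4}$.*

*Proof.* Inequality (3.7) implies $\delta<1/2$ and $2\epsilon^2<(1-2\delta)^2\le1-\delta$. By (3.2), it can be rewritten as $\sqrt2\,\delta H+\sqrt{2+2\delta}\,\epsilon<1$. This implies (3.6), because $\mu\le\delta$.

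For $\epsilon=0$, condition (3.8) implies (3.7) by Lemma 2.1. If also $M\le3s^{1/4}$, the same lemma gives $\delta_{sM}\le M\delta_{s+1}<1$. □

**Example 3.1.** Table 1 evaluates the three RIP conditions in the noiseless case, with $\gamma_L$ bounded by (2.1).

Table 1: Admissible values of $\delta_{s+1}$, rounded down.

| $s$ | $M$ | (1.3), from [9] | (3.5) | (3.8) |
|---|---|---|---|---|
| $10^4$ | $2$ | $4.1\times10^{-3}$ | $7.0\times10^{-3}$ | $1.4\times10^{-2}$ |
| $10^4$ | $10$ | $7.2\times10^{-4}$ | $7.0\times10^{-3}$ | $1.5\times10^{-2}$ |
| $10^6$ | $10$ | $7.2\times10^{-5}$ | $7.0\times10^{-4}$ | $4.1\times10^{-3}$ |
| $10^6$ | $100$ | $7.0\times10^{-6}$ | $7.0\times10^{-4}$ | $4.5\times10^{-3}$ |

For random matrices, the coherence term in (3.6) is the more effective one.

**Corollary 3.2.** *Let $n\ge2s+1$, and let $A$ have independent entries $\pm1/\sqrt m$ with equal probabilities. There is an absolute constant $C$ such that, if*
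$$m\ge C(s\gamma_L)^{4/3}\ln n,$$
*then the following holds with probability at least $1-1/n$. For all $s$-sparse ternary $x$ and all $\|v\|_2\le\epsilon\le1/2$, the TGOMP algorithm with $K=2L$ outputs $x$.*

*Proof.* By [4, Theorem 9.2], for $\eta,\zeta\in(0,1)$ we have $\delta_t\le\eta$ with probability at least $1-\zeta$ whenever $m\ge C_0\eta^{-2}(t\ln(en/t)+\ln(2/\zeta))$, where $C_0$ is absolute. Apply this with $t=2$ and $t=2s+1$, and with $\zeta=1/(2n)$. For large enough $C$, we obtain
$$\mu\le10^{-3}(s\gamma_L)^{-2/3},\qquad\delta_{2s+1}\le10^{-3}s^{-1/6}\gamma_L^{-2/3}.$$
Then $H\le8(s\gamma_L)^{1/3}$, so $2\mu H^2\le0.128$. Also $\sqrt{2+2\mu}\,\epsilon<0.8$ and $2\epsilon^2<1-\delta_{2s+1}$. Hence Theorem 3.2 applies. □

**Remark 3.1.** If $n\ge30m$, $2\le t\le n$ and $\delta_t\le2/3$, then $m\ge t/(162\,\delta_t^2)$ [4, Theorem 6.8]. Taking $t=2$ and $t=s+1$ shows that, for $n\ge30m$, each of (1.2) and (1.3) forces $m\ge s^2/162$.

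### 3.3. Sharp condition based on RIP

The next two theorems are the main results.

**Theorem 3.3.** *Let $0\le\epsilon<1/\sqrt2$ and $0<\theta<1-\epsilon$. There is $s_0=s_0(\epsilon,\theta)$ with the following property. Suppose that $s\ge s_0$, $2\le M\le\sqrt s$, $KM\ge s+\sqrt s\ln s$, and*
$$\delta_{s+1}^2\le\frac{2\pi\theta}{\sqrt s\,\ln s}.$$
*Then the TGOMP algorithm selects all of $S$ within $(s+\sqrt s\ln s)/M$ iterations. If also $KM\le s^{5/4}$, it outputs $x$. In particular, it outputs $x$ for $K=2L$, and for $K=s$ when $M\le s^{1/4}$.*

The proof is given in Appendix A.

**Theorem 3.4.** *In each of the two cases below, and for every $K$, there exist a matrix $A$ with unit columns, an $s$-sparse binary signal $x$, and noise with $\|v\|_2\le\epsilon$ for which the TGOMP algorithm never selects a certain index of $S$, however ties are broken.*

1. *Let $0\le\epsilon<1/\sqrt2$ and $\theta>1-\epsilon$. If $R=\lfloor\min\{s/M,\sqrt s\}\rfloor$ is at least a constant $R_0(\epsilon,\theta)$, the example can be chosen with*
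$$\|A^{\mathrm T}A-I\|^2\le\frac{\pi\theta}{\sqrt s\,\ln R}.$$
2. *If $s\ge300$ and $M\ge\sqrt s$, the example can be chosen with $v=0$ and $\|A^{\mathrm T}A-I\|\le4s^{-1/4}$.*

The proof is given in Appendix B. These bounds control the isometry constants of all orders, and $K$ is arbitrary. Thus neither a higher order of RIP nor more iterations can raise the threshold.

Let $\delta^*(s,M,\epsilon)$ be the supremum of those $\delta$ for which $\delta_{s+1}\le\delta$ guarantees that the TGOMP algorithm with $K=2s/M$ outputs $x$. Here the guarantee is over all $A$, $x$, $v$ as in (1.1) and all ways of breaking ties.

**Corollary 3.3.** *Fix $0\le\epsilon<1/\sqrt2$.*

1. *As $s\to\infty$, uniformly over the divisors $M$ of $s$ with $2\le M\le\sqrt s$,*
$$\delta^*(s,M,\epsilon)=(1+o(1))\,\frac{\sqrt{2\pi(1-\epsilon)}}{s^{1/4}\sqrt{\ln s}} .$$
*For $M\le s^{1/4}$, the same formula holds if $\delta^*$ is defined with $K=s$.*
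2. *There are $c_\epsilon,C_\epsilon>0$ such that, for all large $s$ and all divisors $M\ge2$ of $s$,*
$$c_\epsilon\le s^{1/4}\sqrt{\ln(2s/M)}\;\delta^*(s,M,\epsilon)\le C_\epsilon .$$

*Proof.* For $M\le\sqrt s$ we have $R=\lfloor\sqrt s\rfloor$. Part (1) therefore follows from Theorems 3.3 and 3.4(1) by letting $\theta$ tend to $1-\epsilon$.

The lower bound in (2) follows from (3.7), (2.1) and Lemma 2.1. For the upper bound, let $R_0=\max\{2,R_0(\epsilon,2)\}$. If $R\ge R_0$, use Theorem 3.4(1) and $L\le(R+1)^2$. If $R<R_0$ and $s$ is large, then $L<R_0$ and $M\ge\sqrt s$, so Theorem 3.4(2) applies. □

**Remark 3.2.** No algorithm can guarantee recovery for $\epsilon\ge1/\sqrt2$. Indeed, let $A=I$, and take two $s$-sparse binary signals whose supports share $s-1$ indices. Their midpoint is at distance $1/\sqrt2$ from both.

**Remark 3.3.** The sufficiency proofs use only two properties of the sign rule: a selected index receives a value $\pm1$, and this value is $x_j$ whenever $x_jc_j^{k-1}>0$. The BGOMP algorithm assigns $1$ to every selected index, so it has both properties on binary signals. In Appendix B, every selection whose sign matters has positive correlation. Hence Theorems 3.1–3.4 and Corollary 3.3 also hold for the BGOMP algorithm on binary signals, when $M\ge2$ divides $s$. The condition of [8], as quoted in [9, Remark 3.2], is $\delta_{s+1}<1/(\sqrt{s/M+1}+2M(s-1))$.

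**Remark 3.4.** In the proof of Theorem 3.3, the assumption $M\ge2$ enters only through Lemma 3.4(1). For $M=1$, that lemma holds under $4\epsilon^2<1-\delta_t$. Thus, for $\epsilon<1/2$, Theorem 3.3 also covers the TMP algorithm if it is continued beyond $s$ iterations and followed by the final step.

### 3.4. Sufficient condition for the PTGOMP algorithm

Let $\Omega$ be partitioned into components $\Omega_1,\dots,\Omega_N$, and let $s_i=|S\cap\Omega_i|$. The PTGOMP algorithm [9] selects the $M_i$ largest available correlations in each $\Omega_i$. Its final step keeps the $s_i$ largest entries in each $\Omega_i$. Put $M=\sum_iM_i$ and $M_{\min}=\min_iM_i$.

**Theorem 3.5.** *Suppose that $s_i/M_i=L$ and $|\Omega_i|\ge2s_i$ for every $i$, and that $\delta=\delta_{3s}<1/2$. Let*
$$\widetilde H=H(\delta)\sqrt{1+M/(2M_{\min})}.$$
*If $2\epsilon^2<1-\delta$ and (3.6) holds with $\widetilde H$ in place of $H$, then the PTGOMP algorithm with iteration limit $2L$ outputs $x$.*

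*Proof.* Lemmas 3.1 and 3.4, and the implication from (3.3) to (3.4), do not depend on how the $M$ indices are chosen. Lemma 3.2 also remains valid, because its pairing can be made within each component.

We show by induction on $d\ge0$ that, whenever $S\not\subseteq\Lambda^{L+d}$, we have $d<L$ and (3.4) holds at $k=L+d$. By the induction hypothesis, in iterations $L+1,\dots,L+d$ each component selected its remaining correct indices first, with correct signs. Some component $i$ is unfinished, so
$$dM_i<\min\{s_i,H(\delta)^2/2\}.$$
In particular, $d<L$. Each of these $dM$ selections increased the squared error by at most $1$. Hence
$$\|h^{L+d}\|_1\le\|h^{L+d}\|_2^2\le\widetilde H^2,\qquad|\operatorname{supp}(h^{L+d})|\le3s-1 .$$
This gives (3.3), and thus (3.4). Therefore $S\subseteq\Lambda^{2L}$, and Lemma 3.4 completes the proof. □

## 4. Conclusion

For matrices with unit columns, $M\ge2$ dividing $s$, and fixed $\epsilon<1/\sqrt2$, the RIP threshold of the TGOMP algorithm with $2s/M$ iterations has order $s^{-1/4}(\ln(2s/M))^{-1/2}$. For $M\le\sqrt s$, its asymptotically exact form is (1.4). Algorithms that refit their coefficients have constant thresholds, so this result measures the worst-case cost of omitting least squares from the loop. We have not determined the exact constant for $M>\sqrt s$, nor whether the exponent $4/3$ in Corollary 3.2 is optimal.

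## Appendix A. Proof of Theorem 3.3

All $O(\cdot)$ and $o(\cdot)$ terms refer to $s\to\infty$ and depend only on $\epsilon$ and $\theta$. Put
$$D=\sqrt s\ln s,\qquad\delta=\sqrt{2\pi\theta/D},\qquad k_*=L+\lfloor D/M\rfloor .$$
Then $\delta_{s+1}\le\delta$ and $k_*\le\min\{K,2L\}$. Let $\rho_k=|S\setminus\Lambda^k|$, and let $d^k=(h^k)_{\Lambda^k}$ be the error on the selected indices. The norm $\|d^k\|_2$ is nondecreasing in $k$, and
$$\|h^k\|_2^2=\rho_k+\|d^k\|_2^2 .$$
Suppose, for a contradiction, that there is an index $o\in S\setminus\Lambda^{k_*}$.

**Step 1: a rough bound.** Since $\delta_{2s}\le2\delta$, Lemma 3.2 gives $\|h^L\|_2^2=O(D)$. At most $D$ further selections are made up to iteration $k_*$, and each adds at most $4$ to the squared error. Therefore
$$\|d^k\|_2^2\le\|h^{k_*}\|_2^2=O(D),\qquad 0\le k\le k_*.\tag{A.1}$$
The set $U=S\cup\Lambda^{k_*}$ thus has $s+O(D)$ elements. By Lemma 2.1, $\delta_{|U|}\le\delta'$ for some $\delta'=(1+o(1))\delta$.

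**Step 2: the errors made while many correct indices remain.** Let $k_1$ be the largest $k\le k_*$ with $\rho_k\ge\sqrt s$. For $1\le k\le k_1$, we have $M\le\rho_k$, so (A.1) gives
$$\|h^{k-1}\|_2^2\le2\rho_k+O(D)=O(\rho_k\ln s).$$
Averaging over $S\setminus\Lambda^k$, we obtain
$$\min_{i\in S\setminus\Lambda^k}|p_i^{k-1}|\le\frac{\delta'\|h^{k-1}\|_2+\sqrt{1+\delta'}\,\epsilon}{\sqrt{\rho_k}}\le\eta,$$
where $\eta=O(s^{-1/4})$ does not depend on $k$. The minimizing index was not selected in iteration $k$. Hence $|c_j^{k-1}|\ge1-\eta$ for all $j\in T^k$, and (3.1) gives
$$|p_j^{k-1}|\ge(1-\eta)|h_j^k|,\qquad j\in T^k,\ 1\le k\le k_1.$$

Apply Lemma 3.1 with $k'=0$, $k''=k_*$ and $J=\operatorname{supp}(d^{k_1})$, assigning the time $k-1$ to $j\in T^k$. The number of distinct times is at most $|J|=O(D)$. By (2.1), the corresponding Landau constant is at most $(1+o(1))\ln s/(2\pi)$. Since $\delta'\|h^{k_*}\|_2=O(1)$, it follows that
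$$\|d^{k_1}\|_2\le(1+o(1))\frac{\delta\sqrt s\ln s}{2\pi}+O(1)=(1+o(1))\frac\theta\delta .\tag{A.2}$$
In particular, for large $s$,
$$\|d^{k_1}\|_2^2\le(1+o(1))\frac{\theta D}{2\pi}\le\frac D6,\qquad\text{so}\qquad k_1M\le s+\frac D6 .$$

**Step 3: the remaining correct indices.** Let $k_2=k_1+1+\lceil2\sqrt s/M\rceil$. Then $(k_2-k_1)M\le4\sqrt s$, so $k_2\le k_*$ for large $s$. The maximality of $k_1$ now gives $\rho_{k_1+1}<\sqrt s$, and hence $\rho_{k_1}<2\sqrt s$. For $k_1\le k\le k_2$, we therefore have
$$\|h^k\|_2^2\le\|d^{k_1}\|_2^2+18\sqrt s .$$
Since $\delta^2\sqrt s\to0$, (A.2) yields $\delta'\|h^k\|_2\le\theta+o(1)$. Thus, for large $s$,
$$|c_o^k|\ge1-\delta'\|h^k\|_2-\epsilon\ge\kappa:=\frac{1-\theta-\epsilon}2>0,\qquad k_1\le k\le k_2 .$$

At least $2\sqrt s$ indices are selected in iterations $k_1+2,\dots,k_2$, and fewer than $\sqrt s$ of them lie in $S$. Let $J'$ be the set of the others, so that $|J'|>\sqrt s$. Each $j\in J'\cap T^k$ was preferred to $o$, so $|p_j^{k-1}|=|c_j^{k-1}|\ge\kappa$. Lemma 3.1 with $k'=k_1$ and $k''=k_2$ gives
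$$\kappa s^{1/4}\le\delta'\|h^{k_2}\|_2+2\gamma_s\delta's^{1/4}+\sqrt{1+\delta'}\,\epsilon=O(\sqrt{\ln s}).$$
This is false for large $s$. Hence $S\subseteq\Lambda^{k_*}$.

**Step 4: stopping and output.** For $k\le k_*$ we have $|\operatorname{supp}(h^k)|\le3s$, and $\delta_{3s}\le3\delta\to0$. Since $2\epsilon^2<1$, Lemma 3.4(1) shows that the loop continues until all of $S$ is selected. If $KM\le s^{5/4}$, Lemma 2.1 gives $\delta_{KM}\le s^{1/4}\delta\to0$. By Lemma 3.4(2), the output is $x$. □

## Appendix B. Proof of Theorem 3.4

In both parts we construct a symmetric matrix $E$ with zero diagonal and $\|E\|<1$, and take $A=(I+E)^{1/2}$. This matrix has unit columns. The index set is a disjoint union $S\cup J\cup Z$ with $|Z|=KM$, and $x$ is the indicator vector of $S$.

The algorithm will be forced to select all of $J$. These errors cancel the correlation of one index $o\in S$. From then on, the indices of $Z$ are always preferred to $o$.

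### Proof of part (1)

All limits are taken as $R\to\infty$, uniformly in $s$, $M$ and $K$. Note that $s\ge R^2$. Put
$$B=\lceil s/R\rceil,\quad\ell=\lceil R/\ln R\rceil,\quad P=R-4,\quad q=P-2\ell,\quad\alpha=1-\epsilon(1-s^{-1/5}).$$
Then $B\ge\max\{M,R\}$ and $(P+3)B\le(R-1)(s/R+1)\le s-1$. Also $qB\sim s$ and $\ell/q\to0$.

**Step 1: a kernel.** We use a smoothed form of the Hilbert kernel, which is the classical extremal example for triangular truncation [1, 7]. For integers $d$, define
$$g(d)=\begin{cases}\dfrac1d\Big(1-\dfrac{|d|}\ell\Big),&1\le|d|\le\ell,\\[4pt]0,&\text{otherwise},\end{cases}\qquad\Phi(d)=\sum_{d'\ge d}g(d'),\qquad\varphi=\Phi(1).$$
Since $g$ is odd, $\Phi(d)=\Phi(1-d)$. Hence $0\le\Phi\le\varphi$ and $\Phi(0)=\Phi(1)=\varphi\sim\ln R$. Moreover,
$$\sum_{d\in\mathbb Z}\Phi(d)^2\le2\sum_{d',d''=1}^{\ell}\frac{\min\{d',d''\}}{d'd''}\le4\ell .\tag{B.1}$$
The polynomial $\sum_dg(d)e^{\mathrm id\omega}$ is a Fejér mean of $\mathrm i(\pi-\omega)$ on $(0,2\pi)$, so its modulus is at most $\pi$. Therefore the Toeplitz matrix
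$$T=\big(g(t-\tau)\big)_{\ell<\tau\le\ell+q,\ 1\le t\le P+3}$$
has $\|T\|\le\pi$. Its $t$-th column sum is $\Phi(t-\ell-q)-\Phi(t-\ell)$. By (B.1),
$$\|T^{\mathrm T}\mathbf 1\|_2\le4\sqrt\ell .\tag{B.2}$$

**Step 2: the matrix.** Set
$$u=\Big\lceil\frac{\alpha\varphi}\pi\sqrt{\frac Bq}\Big\rceil,\qquad W=qu,\qquad\lambda=\frac{5u}B,\qquad\sigma=\frac\pi\varphi\sqrt{\frac uB}.$$
The number inside the ceiling tends to infinity, because $B\ge q$. Hence
$$\sigma^2\sim\frac{\pi\alpha}{\varphi\sqrt{qB}}\sim\frac{\pi(1-\epsilon)}{\sqrt s\,\ln R},\qquad\lambda=\frac{5\varphi^2\sigma^2}{\pi^2}=o(\sigma).\tag{B.3}$$

Choose $o\in S$ and disjoint blocks $S_1,\dots,S_{P+3}\subseteq S\setminus\{o\}$ of size $B$. Let
$$Y=S\setminus(\{o\}\cup S_1\cup\dots\cup S_{P+1}).$$
Let $J$ be the union of disjoint groups $J_\tau$ of size $u$, for $\ell<\tau\le\ell+q$. Thus $|J|=W$.

Define $E=E^{(0)}+\dots+E^{(4)}$. Each summand is symmetric, and its entries vanish except for the following ones and their transposes:
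$$\begin{aligned}
E^{(0)}_{ji}&=g(t-\tau)/(\varphi B)&&(j\in J_\tau,\ i\in S_t),\\
E^{(0)}_{jo}&=\alpha/W&&(j\in J),\\
E^{(1)}_{ii'}&=-\lambda/B&&(i\in S_t,\ i'\in S_{t'},\ i\ne i',\ |t-t'|\le2),\\
E^{(2)}_{ii'}&=-5\lambda/(|Y|-1)&&(i,i'\in Y,\ i\ne i'),\\
E^{(3)}_{oi}&=-6\lambda/B&&(i\in S_P),\\
E^{(4)}_{zj}&=-\lambda/(W|Z|)&&(z\in Z,\ j\in J).
\end{aligned}$$
The last four summands serve to control the order of selection. By their absolute row sums, their norms add up to at most $17\lambda$.

The norm of $E^{(0)}$ equals that of its $J\times S$ block $[C\ \ y]$, where $y=(\alpha/W)\mathbf 1$ is the column of $o$. Apart from zero columns, $C$ is $T/(\varphi B)$ with each entry repeated in a $u\times B$ block. Hence $\|C\|\le\sigma$. The choice of $u$ gives $\|y\|_2=\alpha/\sqrt{qu}\le\sigma$. By (B.2),
$$\|C^{\mathrm T}y\|_2=\frac\sigma\pi\,\|y\|_2\,\frac{\|T^{\mathrm T}\mathbf 1\|_2}{\sqrt q}\le\frac{4\sigma^2}\pi\sqrt{\frac\ell q}=o(\sigma^2).$$
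Splitting the Gram matrix of $[C\ \ y]$ into its diagonal and off-diagonal blocks gives $\|E^{(0)}\|^2\le\sigma^2+\|C^{\mathrm T}y\|_2$. Thus $\|E\|\le(1+o(1))\sigma$, and (B.3) gives the required bound for large $R$.

We may also assume that $\|E\|\le s^{-1/5}$, $\lambda\le1/12$ and $B\ge24$. Let $v=-(1-\alpha)A^{-1}e_o$. Then
$$A^{\mathrm T}v=-(1-\alpha)e_o,\qquad\|v\|_2\le\frac{1-\alpha}{\sqrt{1-s^{-1/5}}}\le\epsilon .$$

**Step 3: the order of selection.** For $1\le t\le P+1$, say that an iterate is *at stage $t$* if the following hold.

- All selected indices lie in $S_1\cup\dots\cup S_t\cup J$ and have received the value $1$.
- The blocks $S_1,\dots,S_{t-1}$ and the groups $J_\tau$ with $\tau<t$ are completely selected.
- The block $S_t$ is not completely selected.

The initial iterate is at stage $1$. We claim that an iterate at stage $t\le P$ is followed by one at stage $t$ or $t+1$.

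Let $f\in(0,1]$ be the unselected fraction of $S_t$, and let $w$ be the number of selected indices in $J$. The error $h$ equals $1$ on the unselected part of $S$, equals $-1$ on the selected part of $J$, and vanishes elsewhere. We compute $c=h+Eh+A^{\mathrm T}v$ at the unselected indices.

*Indices of $J$.* For $j\in J_\tau$,
$$c_j=\frac{f\,\Phi(t-\tau)+(1-f)\,\Phi(t+1-\tau)}\varphi+\frac\alpha W .$$
This is always positive, and it exceeds $1$ when $\tau=t$.

*Indices of $S\setminus\{o\}$.* Counting the unselected neighbors in $E^{(1)}$ and $E^{(2)}$ gives $c_i=1-\lambda\nu_i+\xi_i$, where
$$\nu_i=f+2\ \text{ on }S_t,\qquad\nu_i=f+3\ \text{ on }S_{t+1},\qquad f+4\le\nu_i\le10\ \text{ elsewhere}.$$
The term $\xi_i$ accounts for the missing diagonal of $E^{(1)}$, for $E^{(3)}$, and for $E^{(0)}$. The positive values of $g$ sum to $\varphi$ and the negative values to $-\varphi$, so $E^{(0)}$ contributes at most $u/B=\lambda/5$ in modulus. Therefore
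$$|\xi_i|\le\frac{7\lambda}B+\frac\lambda5<\frac\lambda2 .$$
It follows that all these correlations lie in $(0,1)$. Those on $S_t$ are strictly larger than those on $S_{t+1}$, which are strictly larger than the rest. Those on $S_t\cup S_{t+1}$ exceed $1-5\lambda$.

*The index $o$ and the indices of $Z$.* If $t<P$, then $c_o=\alpha(1-w/W)-6\lambda$. If $t=P$, then $w=W$ and $c_o=-6\lambda f$. In both cases $|c_o|\le1-6\lambda$. For $z\in Z$ we have $0\le c_z\le\lambda$.

The set $S_t\cup S_{t+1}$ contains at least $B+1>M$ unselected indices. Hence the next iteration selects only indices of $S_t\cup S_{t+1}\cup J$, and gives each the value $1$. It enters $S_{t+1}$ only if it exhausts $S_t$. It cannot exhaust $S_{t+1}$ as well, because $M\le B$. If it selects any index of $S$, it also selects what remains of $J_t$, when that group exists. This proves the claim.

**Step 4: the index $o$ is never selected.** By Step 3, $o$ is not selected before stage $P+1$ is reached. At that stage all indices of $J\cup S_P$ have received the value $1$, and these values never change. Row $o$ of $E$ is supported on $J\cup S_P$, and the rows of $Z$ are supported on $J$. Hence, from then on, the unselected indices $o$ and $z\in Z$ have
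$$c_o=1-\alpha-(1-\alpha)=0,\qquad c_z=\lambda/|Z|>0 .$$
Before each of the $K$ iterations, at least $M$ indices of $Z$ are unselected. So $o$ is never selected. □

### Proof of part (2)

Let $|J|=W=\lceil\sqrt s\rceil\le M$. For $i\in S\setminus\{o\}$, $j\in J$ and $z\in Z$, put
$$E_{ji}=\frac2{s-1},\qquad E_{jo}=\frac1W,\qquad E_{oi}=-\beta,\qquad E_{zj}=-2s\beta .$$
Extend these entries symmetrically, and set all others to zero. For $s\ge300$,
$$2\sqrt{\frac W{s-1}}+\frac1{\sqrt W}<3.1\,s^{-1/4}.$$
Hence a sufficiently small $\beta\in(0,1/s)$ gives $\|E\|\le4s^{-1/4}<1$. Take $v=0$.

The initial correlations are
$$c_j=2+\frac1W>c_i=1-\beta>c_o=1-(s-1)\beta>c_z=0 .$$
Since $W\le M\le s$, the first iteration selects all of $J$ with the value $1$ and does not select $o$. Afterwards, as long as $o$ is unselected,
$$|c_o|=\beta\Big|\sum_{i\in S\setminus\{o\}}h_i\Big|\le2(s-1)\beta<2s\beta W=c_z$$
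for every unselected $z\in Z$. As in Step 4, $o$ is never selected. □
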